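\documentclass[smallextended,envcountsect]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Hs}{\mathcal H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{Exact Limits of Deterministic Fixed-Point Acceleration: Reconciling the Halpern and Fast Krasnosel'ski\u{\i}--Mann Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exact Limits of Fixed-Point Acceleration}
\institute{}
\maketitle

\begin{abstract}
We consider fixed-point methods for a nonexpansive map $T$ on a Hilbert space, started at distance $R$ from the fixed-point set. The Halpern iteration has the optimal bound $\norm{x^k-Tx^k}\le 2R/(k+1)$, whereas the fast Krasnosel'ski\u{\i}--Mann (KM) iteration has the rate $o(k^{-1})$. We first determine all bounds on weighted sums of squared residuals that a deterministic method can guarantee in infinite dimension. They are described by one scalar recursion. This gives an exact description of the residual sequences that no such method can avoid, and shows that fast KM with parameter $3$ is exactly optimal for the weights $k+1$. We then prove that no method with fixed coefficients has both the Halpern bound and the $o(k^{-1})$ rate, even if a bounded delay is allowed. In contrast, we construct an adaptive method that has both. Under a linear error bound with unknown constant, it also converges linearly, with an exponent of optimal order. The Halpern bound is preserved exactly, but some other absolute constants in the analysis are very large. The method applies to the proximal ADMM for capped-$\ell_1$ penalized optimization.
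\keywords{Halpern iteration \and fast Krasnosel'ski\u{\i}--Mann iteration \and oracle complexity \and restart \and proximal ADMM}
\subclass{47H09 \and 47J26 \and 90C60 \and 65K05}
\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{problem}
 \text{find }x\in\Hs\text{ such that }x=Tx,
\end{equation}
where $\Hs$ is a real Hilbert space, $T:\Hs\to\Hs$ is nonexpansive, and $\Fix T\neq\varnothing$. For iterates $x^0,x^1,\ldots$, write
\[
 r_k:=\tfrac12\norm{x^k-Tx^k},\qquad R:=\dist(x^0,\Fix T).
\]
Many splitting methods reduce to \eqref{problem}. For the proximal alternating direction method of multipliers (pADMM), $r_k$ controls the Karush--Kuhn--Tucker (KKT) residual and the objective gap \cite{Sun}.

Two accelerations are widely used. The Halpern iteration \cite{Halpern} satisfies
\begin{equation}\label{halpern}
 r_k\le \frac{R}{k+1}\qquad\text{for every }k\ge0
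\end{equation}
\cite{Lieder,Kim}. Park and Ryu \cite{ParkRyu} proved that no deterministic method improves this bound at any $k$ in high dimension. The fast KM iteration of Bo\c{t} and Nguyen \cite{BotNguyen} gives up \eqref{halpern}, but on every instance it satisfies
\begin{equation}\label{littleo}
 \sum_{k\ge0}(k+1)r_k^2<\infty,\qquad r_k=o(k^{-1}).
\end{equation}
Tao, Wu and Bian \cite{TaoWuBian} recently applied both schemes to capped-$\ell_1$ penalized problems. As in \cite{Sun}, a parameter $\alpha$ selects the guarantee: $\alpha=2$ gives \eqref{halpern} and $\alpha>2$ gives \eqref{littleo}. This suggests two questions. Which guarantees on the whole residual sequence are attainable at all? Is the choice between \eqref{halpern} and \eqref{littleo} necessary?

The exact optimality results that we know of concern the residual at a prescribed iteration \cite{ParkRyu,YoonRyuGrimmer,YoonGrimmer,ChenSun}. Among methods with fixed coefficients, exact optimality at every iteration singles out the Halpern iteration \cite{YoonRyuGrimmer}. Zhang et al.\ \cite{SAHM} combine the $o(k^{-1})$ rate with strong convergence. Adaptive anchoring \cite{Suh,He} retains the Halpern estimate, but the rule of \cite{He} reduces to the Halpern iteration on rotations, where $r_k\neq o(k^{-1})$. Faster rates under growth or contraction conditions are obtained by restarts \cite{ParkRyu,LuYang} or adaptive parameters \cite{TranDinh}. Alternating between two methods preserves their orders of convergence, but loses \eqref{halpern}.

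The difficulty is that \eqref{halpern} leaves no room for a wasted evaluation. Since $R$ is unknown, an instance that has looked easy may later turn out to be a worst case. Each departure from the Halpern iteration must therefore be covered by progress that has already been certified. Our contributions are as follows.
\begin{itemize}
\item Let $\Hs$ be infinite-dimensional and $w_k\ge0$. We prove that a deterministic method can guarantee $\sum_k w_kr_k^2\le R^2$ if and only if the recursion
\begin{equation}\label{recursion}
 \varphi_0=1,\qquad \varphi_{k+1}=1+\sqrt{\varphi_k^2-w_k}
\end{equation}
never meets a negative radicand. A single nonzero weight recovers the nonexpansive case of \cite{ParkRyu}. We also characterize the unavoidable residual sequences, and show that the best bound on the sum in \eqref{littleo} is $2R^2$.

\item We prove that a method with fixed coefficients cannot have both $r_k=o(k^{-1})$ and $r_k\le R/(k+1-\ell)$ for large $k$, whatever the constant $\ell$. Planar rotations already prevent this.

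\item We construct an adaptive method that satisfies \eqref{halpern} and \eqref{littleo} and converges weakly. Under a linear error bound with unknown constant $\kappa$, its residual decays like $2^{-k/(8\kappa)}$ after $O(\kappa)$ iterations. It uses one evaluation of $T$ per iteration and stores a fixed number of vectors. The constant in $O(\kappa)$ is absolute but enormous, and we make no claim of practical efficiency.
\end{itemize}

Section~\ref{sec:prelim} collects estimates for anchored steps. Section~\ref{sec:limits} proves the first two results. Section~\ref{sec:alg} presents the adaptive method and its application to pADMM, and Section~\ref{sec:concl} concludes.

\section{Anchored steps and their basic estimates}\label{sec:prelim}

Set $G:=(I-T)/2$, so that $r_k=\norm{Gx^k}$. Nonexpansiveness of $T$ is equivalent to
\begin{equation}\label{coco}
 \ip{Gx-Gx'}{x-x'}\ge\norm{Gx-Gx'}^2,\qquad x,x'\in\Hs.
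\end{equation}

\begin{definition}
A \emph{deterministic method} computes $x^{k+1}$ as an arbitrary function of $x^0,Tx^0,\ldots,x^k,Tx^k$. It has \emph{fixed coefficients} if $x^k=x^0-\sum_{j<k}c_{kj}Gx^j$, where the real numbers $c_{kj}$ do not depend on $T$ or $x^0$.
\end{definition}

A \emph{Halpern step} with \emph{anchor} $z\in\Hs$ and \emph{clock} $\varphi\ge0$ replaces $(x,\varphi)$ by $(x^+,\varphi+1)$, where
\[
 x^+=\frac{z+\varphi Tx}{\varphi+1}.
\]
The clock need not be an integer. We use the standard Lyapunov function of the Halpern iteration (see, e.g., \cite{ParkRyu}), with a general anchor and clock:
\[
 V(x,z,\varphi):=\varphi\ip{Gx}{z-Tx}-\varphi(\varphi+1)\norm{Gx}^2.
\]
Note that $V(x,x,1)=0$.

\begin{lemma}\label{lem:V}
A Halpern step satisfies $V(x^+,z,\varphi+1)\ge V(x,z,\varphi)$. Moreover, for every $x^*\in\Fix T$,
\begin{align}
 \varphi\ip{Gx}{z-x^*}&\ge V(x,z,\varphi)+\varphi^2\norm{Gx}^2,\label{cut}\\
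 \varphi^2\norm{Gx}^2&\le\norm{z-x^*}^2-2V(x,z,\varphi).\label{cert}
\end{align}
\end{lemma}

\begin{proof}
Put $g=Gx$, $g^+=Gx^+$ and $m=(z-Tx)/(\varphi+1)$. Then $x^+-x=m-2g$ and $z-Tx^+=\varphi m+2g^+$. Hence
\begin{equation}\label{Vm}
\begin{aligned}
 V(x,z,\varphi)&=\varphi(\varphi+1)\bigl(\ip gm-\norm g^2\bigr),\\
 V(x^+,z,\varphi+1)&=\varphi(\varphi+1)\bigl(\ip{g^+}m-\norm{g^+}^2\bigr).
\end{aligned}
\end{equation}
Inequality \eqref{coco} for $x^+$ and $x$ reads $\ip{g^+-g}{m}\ge\norm{g^+}^2-\norm g^2$, which proves the first claim. For $x$ and $x^*$ it gives $\ip g{Tx-x^*}\ge-\norm g^2$, and hence \eqref{cut}. Expanding $\norm{z-x^*-\varphi g}^2\ge0$ and using \eqref{cut} gives \eqref{cert}.\qed
\end{proof}

A \emph{run} is a sequence of Halpern steps with the same anchor $z$. We index its points $x_\varphi$ by the clock, and write $\gamma_\varphi=\norm{Gx_\varphi}$ and $\rho_\varphi=\norm{z-Tx_\varphi}$. The identities for $x^+-x$ and $z-Tx^+$ above give
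\begin{gather}
 (\varphi+1)(z-Tx_{\varphi+1})=\varphi(z-Tx_\varphi)+2(\varphi+1)Gx_{\varphi+1},\label{telescope}\\
 \norm{x_{\varphi+1}-x_\varphi}\le\rho_\varphi/(\varphi+1)+2\gamma_\varphi.\label{steplength}
\end{gather}

\begin{lemma}\label{lem:run}
Consider a run that starts at clock $\varphi_0\ge1$ with $V\ge-v$, where $v\ge0$.
\begin{enumerate}
\item[(a)] We have $\varphi\gamma_\varphi\le\rho_\varphi+\sqrt v$, and $(\rho_\varphi+2\sqrt v)/\varphi$ is nonincreasing.
\item[(b)] If $v=0$, then $\gamma_\varphi\le\rho_\varphi/(\varphi+1)$, and the right-hand side is nonincreasing.
\item[(c)] Let $x^*\in\Fix T$, $B\ge\norm{z-x^*}^2$ and $E_\varphi=B-\norm{x_\varphi-x^*}^2$. Then
\[
 (\varphi+1)E_{\varphi+1}\ge\varphi E_\varphi+\frac{\varphi}{\varphi+1}\rho_\varphi^2.
\]
\item[(d)] If, in addition, $E_{\varphi_0}\ge0$, $\varphi\ge2\varphi_0$ and $\rho_\varphi>4\sqrt v$, then $E_\varphi\ge\rho_\varphi^2/128$.
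\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:V}, $V\ge-v$ throughout the run. Thus $\varphi(\varphi+1)\gamma_\varphi^2\le\varphi\gamma_\varphi\rho_\varphi+v$, which gives the first claims of (a) and (b). The second identity in \eqref{Vm} gives $\gamma_{\varphi+1}\le\rho_\varphi/(\varphi+1)+\sqrt v/\varphi$. By \eqref{telescope},
\[
 \rho_{\varphi+1}\le\frac{\varphi+2}{\varphi+1}\rho_\varphi+\frac{2\sqrt v}{\varphi},
\]
and both monotonicity claims follow. Part (c) follows from $\norm{Tx_\varphi-x^*}\le\norm{x_\varphi-x^*}$ and
\[
 (\varphi+1)\norm{x_{\varphi+1}-x^*}^2
 =\norm{z-x^*}^2+\varphi\norm{Tx_\varphi-x^*}^2-\frac{\varphi}{\varphi+1}\rho_\varphi^2.
\]
For (d), the run contains $\lfloor\varphi/2\rfloor\ge\varphi/4$ clock values $\psi\in[\varphi/2,\varphi-1]$. For each of them, (a) gives $\rho_\psi\ge\rho_\varphi/2-\sqrt v\ge\rho_\varphi/4$. Summing (c) yields $\varphi E_\varphi\ge(\varphi/4)(1/2)\rho_\varphi^2/16$.\qed
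\end{proof}

\section{Exact limits of acceleration}\label{sec:limits}

\subsection{Attainable guarantees and unavoidable residuals}

In this subsection $\Hs$ is infinite-dimensional. For a positive sequence $b=(b_j)_{j\ge0}$, define
\[
 h_k(b):=\Bigl(\sum_{j=0}^k\frac1{b_j}\Bigr)^{-1}
 =\min\Bigl\{\sum_{j=0}^k\lambda_j^2b_j:\ \sum_{j=0}^k\lambda_j=1\Bigr\}.
\]
Unitary matrices with prescribed GMRES residuals were constructed by Greenbaum and Strako\v{s} \cite{Greenbaum}. The next lemma is related to that construction, and it also computes the cost in distance to a fixed point. It is a weighted version of the shift used in \cite{ParkRyu}, combined with a resisting oracle \cite{Nemirovsky}.

\begin{lemma}\label{lem:lower}
Let $b$ be positive and summable. For every deterministic method and every $x^0$, there is an affine isometry $T$ with a fixed point such that
\[
 R^2\le\sum_{j\ge0}b_j,\qquad r_k^2\ge h_k(b)\quad\text{for all }k\ge0.
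\]
\end{lemma}

\begin{proof}
Translate so that $x^0=0$. Let $f_0,f_1,\ldots$ be orthogonal vectors with $\norm{f_j}^2=b_j$, to be chosen below. Let $Q_j$ be the reflection in the hyperplane $(f_j-f_{j+1})^\perp$, and put $U_N=Q_0Q_1\cdots Q_{N-1}$, with $U_0=I$.

If $x\perp f_j$ for all $j\ge k$, then $U_Nx=U_kx$ for all $N\ge k$. Such vectors are dense, so $U_N$ converges strongly to a linear isometry $U$. Put $u=\sum_jf_j$. Since $Q_j(u-2f_{j+1})=u-2f_j$, we have $U_N(u-2f_N)=u-2f_0$. Letting $N\to\infty$ gives $Uu=u-2f_0$. Therefore
\[
 Tx:=Ux-2f_0
\]
fixes $-u$, and $R^2\le\norm u^2=\sum_jb_j$.

Now choose the $f_k$ inductively. Once the method has produced $x^k$, take $f_k$ orthogonal to $f_0,\ldots,f_{k-1}$ and to $x^0,\ldots,x^k$. Answer with $U_kx^k-2f_0$, which depends only on $x^k$ and $f_0,\ldots,f_k$. All later $f_j$ are orthogonal to $x^k$, so this answer equals $Tx^k$. Finally,
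\[
 Gx^k=f_0+\tfrac12(x^k-U_kx^k)\in f_0+\operatorname{span}\{f_j-f_{j+1}:j<k\}.
\]
Thus $Gx^k$ is an affine combination of $f_0,\ldots,f_k$, and $r_k^2\ge h_k(b)$.\qed
\end{proof}

The matching methods move the anchor along the residual, an idea that appears in \cite{Alcala,YuanZhang}. Given $\varphi_0=1$ and $1\le\varphi_{k+1}\le\varphi_k+1$, put $\psi_k=\varphi_{k+1}-1$, $z^0=x^0$, and
\begin{equation}\label{family}
 z^{k+1}=z^k-(\varphi_k-\psi_k)Gx^k,\qquad
 x^{k+1}=\frac{z^{k+1}+\psi_kTx^k}{\psi_k+1}.
\end{equation}

\begin{theorem}\label{thm:weights}
Let $\Hs$ be infinite-dimensional and let $w_k\ge0$ for $k\ge0$. The following are equivalent.
\begin{enumerate}
\item[(i)] Some deterministic method satisfies $\sum_kw_kr_k^2\le R^2$ on every instance of \eqref{problem}.
\item[(ii)] $\sum_kw_kh_k(b)\le\sum_kb_k$ for every positive summable $b$.
\item[(iii)] The recursion \eqref{recursion} satisfies $\varphi_k^2\ge w_k$ for all $k$.
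\end{enumerate}
In that case, \eqref{family} with the sequence \eqref{recursion} is a method as in (i).
\end{theorem}

\begin{proof}
Lemma~\ref{lem:lower} shows that (i) implies (ii).

Suppose that (iii) first fails at index $N$, so that $w_N>\varphi_N^2$. Multiply $w_0,\ldots,w_{N-1}$ by a factor slightly less than one. By continuity we still have $w_N>\varphi_N^2$, and now $\varphi_1,\ldots,\varphi_N>1$. It suffices to contradict (ii) for these smaller weights. Define
\[
 h_0=1,\qquad h_k=(1-1/\varphi_k)h_{k-1}\quad(1\le k\le N),\qquad
 b_k=\varphi_kh_k\quad(0\le k\le N).
\]
Then $1/h_k-1/h_{k-1}=1/b_k$, so $h_k=h_k(b)$. Also, $b_k=\varphi_k^2h_k-(\varphi_k-1)^2h_{k-1}$ for $k\ge1$. Summing and using \eqref{recursion},
\[
 \sum_{k\le N}b_k=\sum_{k<N}w_kh_k+\varphi_N^2h_N<\sum_{k\le N}w_kh_k.
\]
Appending a sufficiently small positive tail to $b$ contradicts (ii).

Finally, assume (iii), and note that $w_k=\varphi_k^2-\psi_k^2$. A direct computation gives
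\[
 V(x^k,z^{k+1},\psi_k)=\frac{\psi_k}{\varphi_k}V(x^k,z^k,\varphi_k).
\]
By Lemma~\ref{lem:V} and induction, $V(x^k,z^k,\varphi_k)\ge0$ for all $k$. Hence \eqref{cut} gives $\ip{Gx^k}{z^k-x^*}\ge\varphi_kr_k^2$ for every $x^*\in\Fix T$. With $t_k=\varphi_k-\psi_k\ge0$, we obtain
\[
 \norm{z^{k+1}-x^*}^2\le\norm{z^k-x^*}^2-(2t_k\varphi_k-t_k^2)r_k^2
 =\norm{z^k-x^*}^2-w_kr_k^2.
\]
Summation proves (i).\qed
\end{proof}

If only $w_N$ is nonzero, condition (iii) is $w_N\le(N+1)^2$. This is the exact optimality of \eqref{halpern}. The theorem also gives the exact counterpart for \eqref{littleo}. For $\alpha\ge2$, the update used in \cite{Sun,TaoWuBian} is
\begin{equation}\label{fkm}
 x^{k+1}=x^k+\frac{\alpha}{2(k+\alpha)}(Tx^k-x^k)+\frac{k}{k+\alpha}(Tx^k-Tx^{k-1}),
\end{equation}
where the last term is zero for $k=0$.

\begin{corollary}\label{cor:fkm}
The iteration \eqref{fkm} satisfies
\[
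 \frac{\alpha-2}{(\alpha-1)^2}\sum_{k\ge0}(2k+\alpha)r_k^2\le R^2.
\]
In particular, $\alpha=3$ gives $\sum_k(k+1)r_k^2\le2R^2$. In infinite dimension, no deterministic method guarantees a constant smaller than $2$.
\end{corollary}

\begin{proof}
Take $\varphi_k=1+k/(\alpha-1)$. In terms of $m^k=x^{k+1}-Tx^k$, both \eqref{family} and \eqref{fkm} read
\[
 (k+\alpha)m^k=km^{k-1}+\alpha Gx^k.
\]
The two iterations therefore coincide, and $\varphi_k^2-\psi_k^2=(\alpha-2)(2k+\alpha)/(\alpha-1)^2$.

For optimality, apply Lemma~\ref{lem:lower} with $b_k=1/(k+1)$ for $k\le N$ and a tail of sum one. Then $(k+1)h_k(b)=2/(k+2)$ for $k\le N$. The ratio $\sum_{k\le N}(k+1)h_k(b)/\sum_kb_k$ tends to $2$.\qed
\end{proof}

Call a positive sequence $(\varepsilon_k)$ \emph{unavoidable} if, for every deterministic method, there is an instance with $R\le1$ on which $r_k\ge\varepsilon_k$ for all $k$. The next result shows that Lemma~\ref{lem:lower} gives all such lower bounds.

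\begin{theorem}\label{thm:curves}
In infinite dimension, a positive sequence $(\varepsilon_k)$ is unavoidable if and only if there is a positive sequence $b$ with $\sum_kb_k\le1$ and $\varepsilon_k^2\le h_k(b)$ for all $k$.
\end{theorem}

\begin{proof}
Sufficiency is Lemma~\ref{lem:lower}. For necessity, extend $h_k$ to $b\ge0$ by its formula as a minimum. The extension is continuous and concave, and it vanishes if $b_j=0$ for some $j\le k$. Hence
\[
 C_N=\Bigl\{\xi\in\mathbb R^{N+1}:\ \xi_k\le h_k(b)\ (k\le N)\text{ for some }b\ge0\text{ with }\sum_{j\le N}b_j\le1\Bigr\}
\]
is closed and convex. Suppose that $(\varepsilon_k^2)_{k\le N}\notin C_N$. Separation and scaling give $w_0,\ldots,w_N\ge0$ with
\[
 \sum_{k\le N}w_k\varepsilon_k^2>1=\max_{\xi\in C_N}\sum_{k\le N}w_k\xi_k.
\]
By homogeneity, these weights, extended by zeros, satisfy Theorem~\ref{thm:weights}(ii). So some method guarantees $\sum_kw_kr_k^2\le R^2$, and $(\varepsilon_k)$ is not unavoidable.

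Thus an unavoidable sequence has $(\varepsilon_k^2)_{k\le N}\in C_N$ for every $N$. A diagonal subsequence of the corresponding vectors $b$ converges coordinatewise to a sequence with the required bounds. It is positive because every $\varepsilon_k$ is positive.\qed
\end{proof}

\begin{remark}
For nonincreasing $b$ we have $h_k(b)\ge b_k/(k+1)$. Together with Corollary~\ref{cor:fkm}, this shows that some positive multiple of $(k+1)^{-1}\log^{-\beta}(k+2)$ is unavoidable exactly when $\beta>1/2$.
\end{remark}

\subsection{Methods with fixed coefficients}

The next theorem covers \eqref{family}, \eqref{fkm}, and their restarted versions with any schedule fixed in advance.

\begin{theorem}\label{thm:fixed}
Suppose that a method with fixed coefficients satisfies $r_k\le R/(k+1-\ell)$ for all $k\ge k_0$ and all rotations of the plane, where $\ell$ and $k_0$ are constants. Then $\limsup_kkr_k>0$ for some rotation.
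\end{theorem}

\begin{proof}
Increasing $\ell$ and $k_0$, we may assume that $\ell\ge1$. Identify the plane with $\mathbb C$. Take $x^0=1$ and $Tx=\zeta x$, where $|\zeta|=1$ and $\zeta\ne1$. Then $R=1$ and $x^k=p_k(\zeta)$, for a polynomial $p_k$ of degree at most $k$ with $p_k(1)=1$. Put $n=k+1$ and
\[
 q_k(\zeta)=\tfrac n2(1-\zeta)p_k(\zeta).
\]
For large $k$, $|q_k(\zeta)|=nr_k\le n/(n-\ell)$ on the unit circle.

Let $\omega$ range over the $n$ roots of $\omega^n=-1$. Lagrange interpolation of $p_k$ at these nodes, evaluated at $1$, gives
\[
 \sum_\omega\pi_\omega q_k(\omega)=1,\qquad \pi_\omega:=\frac4{n^2|1-\omega|^2}.
\]
The same identity for the polynomial $(1+\zeta+\cdots+\zeta^k)/n$ shows that $\sum_\omega\pi_\omega=1$. Therefore, for large $n$,
\[
 \sum_\omega\pi_\omega|q_k(\omega)-1|^2=\sum_\omega\pi_\omega|q_k(\omega)|^2-1\le\frac{3\ell}n.
\]
Let $\delta=1/(24\ell)$. For large $n$, at least $n\delta/4$ nodes have $|\arg\omega|\le\delta$, and each of them has $\pi_\omega\ge4/(n\delta)^2$. At most $3\ell\delta^2n=n\delta/8$ of these nodes can have $|q_k(\omega)-1|>1/2$. It follows that $n^{-1}\sum_\omega|q_k(\omega)|^2\ge\delta/32$.

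Write $q_k(\zeta)=\sum_{j=0}^na_j\zeta^j$. The discrete and continuous Parseval identities give
\[
 \frac\delta{32}\le|a_0-a_n|^2+\sum_{0<j<n}|a_j|^2
 \le\frac1\pi\int_0^{2\pi}|q_k(e^{it})|^2\,dt.
\]
The $q_k$ are uniformly bounded on the circle for large $k$. By dominated convergence, they cannot tend to zero almost everywhere.\qed
\end{proof}

\section{Restarted acceleration with the exact Halpern bound}\label{sec:alg}

We now show that adaptivity removes the obstruction in Theorem~\ref{thm:fixed}. Using observed information while keeping an exact minimax guarantee is also the aim of the subgame perfect gradient method \cite{Grimmer}; our construction is different. In this section $\Hs$ is any real Hilbert space.

\subsection{The algorithm}

The \emph{time} is the number of evaluations made, so at time $n$ the current point is $x=x^{n-1}$. Besides $x$ and the anchor $z$, the method keeps two scalars $a,v\ge0$. The number $a$ is a certified decrease of the squared distance to every fixed point, and $-v$ is a lower bound for $V$. By \eqref{cert}, the Halpern bound holds when the clock equals the time and the \emph{margin} $a-2v$ is nonnegative.

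The iterations are grouped into blocks of three kinds.
\begin{itemize}
\item A search block either creates a margin or finds that the iterates are moving away from the anchor.
\item A damping block lets the clock lag behind the time. The margin covers the cost of resetting the clock at any moment.
\item A restart block is allowed once the residual is small compared with $\sqrt a$ divided by the time. It uses the familiar rule of restarting after a fixed reduction of the residual (cf.\ \cite{LuYang}).
\end{itemize}
Fix
\[
 \theta=2^{-9},\qquad c=2^{-26},\qquad s=2^{-37}.
\]
At the start of a block, let $K$ be the time and define
\begin{equation}\label{scales}
 \rho=\norm{z-Tx},\qquad \tau=\max\{\rho,4\sqrt v\},\qquad
 e=\begin{cases}\rho^2,&\rho>4\sqrt v,\\0,&\text{otherwise.}\end{cases}
\end{equation}
These numbers stay fixed during the block. Note that $\tau^2\le e+16v$.

\medskip\noindent\textbf{Algorithm 1.}
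Set $z=x^0$, $x=x^1=(x^0+Tx^0)/2$ and $a=v=0$. From time $2$ on, repeatedly execute the first block below whose condition holds.

\smallskip\noindent\emph{Restart block}, if $a\ge9K^2\norm{Gx}^2$.
\begin{enumerate}
\item Set $a\leftarrow a+e/128$.
\item Repeat the following \emph{epoch} until time $2K$. Set $z\leftarrow x$, $\varphi\leftarrow1$ and $\gamma\leftarrow\norm{Gx}$. Take Halpern steps, at least one, until $\norm{Gx}\le\gamma/2$ or the time is $2K$. If $j$ steps were taken, set $a\leftarrow a+j^2\gamma^2/12$.
\item Set $z\leftarrow x$ and $v\leftarrow4K^2\norm{Gx}^2$.
\end{enumerate}

\noindent\emph{Damping block}, if $a-2v\ge c\tau^2$.
\begin{enumerate}
\item Put $\ell=s(K+1)$. Set $z\leftarrow(1-s)z+sTx$, $a\leftarrow a+se/2$ and $\varphi\leftarrow K-\ell$.
\item Take Halpern steps until time $128K$.
\item Set $v\leftarrow(1-s)v+128K\ell\norm{Gx}^2$.
\end{enumerate}

\noindent\emph{Search block}, otherwise.
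\begin{enumerate}
\item Store $u=z-Tx$ and set $\varphi\leftarrow K$.
\item Take Halpern steps, at least one, until $\varphi=2K$ or
\begin{equation}\label{test}
 2\varphi\ip{Gx}{u}\le(1+2\theta)\rho^2.
\end{equation}
\item If \eqref{test} holds, set
\[
 z\leftarrow z-\theta u,\qquad a\leftarrow a+\theta(1+3\theta)\rho^2,\qquad
 v\leftarrow v+\tfrac12\theta(1+2\theta)\rho^2,
\]
and take further Halpern steps until the current clock has doubled.
\end{enumerate}

\subsection{Convergence analysis}

For $x^*\in\Fix T$ and a number $D$, consider the following properties at the start of a block:
\begin{align}
 &V(x,z,K)\ge-v,\qquad a\ge2v;\tag{P1}\\
 &\norm{z-x^*}^2\le D-a,\qquad \norm{x-x^*}^2\le D-a-e/128;\tag{P2}\\
 &\rho\le4\sqrt v\ \Longrightarrow\ a-2v\ge c\tau^2.\tag{P3}
\end{align}
By Lemmas~\ref{lem:V} and~\ref{lem:run}(c),(d), they hold initially with $D=\norm{x^0-x^*}^2$. Define the potential
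\[
 \Pi:=128a-2v+\frac s{16}\tau^2.
\]
Properties (P1) and (P2) give $a\le D$ and $\tau^2\le8D$. Together with Lemma~\ref{lem:run}(a), they yield
\begin{equation}\label{basic}
 \frac s{16}\tau^2\le\Pi\le129D,\qquad K\norm{Gx}\le\tfrac54\tau,\qquad \rho+2\sqrt v\le\tfrac32\tau.
\end{equation}

\begin{lemma}\label{lem:block}
Suppose that (P1)--(P3) hold at the start of a block. Then they hold at its end, for the same pair $(x^*,D)$. Moreover:
\begin{enumerate}
\item[(a)] the point at each time $n$ in the block satisfies $n^2\norm{Gx}^2\le D$;
\item[(b)] the block ends at a time in $[2K,128K]$, its points satisfy $\norm{Gx}\le4\tau/K$, and its steps have length at most $12\tau/K$;
\item[(c)] $\Pi$ increases by at least $2^{-49}\tau^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The symbols $a,v,\rho,\tau,e,\Pi$ denote values at the start of the block, and a subscript $+$ denotes values at its end. The claim about the ending time is immediate. In each case, the bound on the steps follows from \eqref{steplength} and the estimates used to bound the residuals.

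\emph{Search block.}
By (P3), $\rho>4\sqrt v$, so $\tau=\rho$ and $e=\rho^2$. During step 2, Lemma~\ref{lem:run}(a) gives
\begin{equation}\label{searchscale}
 \rho_\varphi+2\sqrt v\le\frac{3\varphi}{2K}\rho\le3\rho.
\end{equation}
The clock equals the time, so \eqref{cert} gives (a) during this step.

Suppose that \eqref{test} never holds. Sum \eqref{telescope} over the block and take the inner product with $u$. This gives
\[
 2K\rho_+\rho\ge K\rho^2+K(1+2\theta)\rho^2.
\]
Thus $\rho_+\ge(1+\theta)\rho>4\sqrt v$, and (P3) is vacuous. Property (P1) follows from Lemma~\ref{lem:V}, property (P2) from Lemma~\ref{lem:run}(d), and (b) from \eqref{searchscale}. Finally, $\Pi_+-\Pi\ge(s/16)2\theta\tau^2=2^{-49}\tau^2$.

Suppose instead that \eqref{test} holds at some clock $\varphi\le2K$. The new anchor is $(1-\theta)z+\theta Tx_K$. Since $1/128=4\theta$, its squared distance to $x^*$ is at most
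\[
 D-a-4\theta^2\rho^2-\theta(1-\theta)\rho^2=D-a_+.
\]
Lemma~\ref{lem:run}(c), with $B=D-a$, gives
\[
 \norm{x_\varphi-x^*}^2\le D-a-\frac K\varphi\frac{\rho^2}{128}
 \le D-a-2\theta\rho^2\le D-a_+.
\]
Moving the anchor subtracts $\theta\varphi\ip{Gx_\varphi}u$ from $V$. By \eqref{test}, we then have $V\ge-v_+$. Also,
\[
 a_+-2v_+=a-2v+\theta^2\rho^2.
\]
Applying Lemmas~\ref{lem:V} and~\ref{lem:run}(c),(d) to the last run proves (a), (P1) and (P2).

The updates in step 3 increase $\rho_\varphi+2\sqrt v$ by at most $\theta\rho+2\sqrt\theta\rho<\rho$. By \eqref{searchscale}, this quantity is at most $4\rho$ when the last run starts, and hence at most $8\rho$ when it ends. This gives (b) and $\tau_+\le16\rho$. Therefore $a_+-2v_+\ge\theta^2\rho^2\ge c\tau_+^2$, which proves (P3). Finally, $\Pi_+-\Pi\ge(\theta^2-s/16)\tau^2$.

\emph{Damping block.}
Let $z_+$ be the new anchor and $\varphi_0=K-\ell$. We have $\ell\le2sK$ and $\varphi_0\ge3K/4\ge1$. At the starting point $x$, (P2) gives
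\[
 \norm{z_+-x^*}^2\le D-a-s(1-s)\rho^2\le D-a_+,\qquad \norm{x-x^*}^2\le D-a_+.
\]
Since $\varphi_0+1=(1-s)(K+1)$,
\[
 V(x,z_+,\varphi_0)=\frac{\varphi_0}K(1-s)V(x,z,K)\ge-\frac{\varphi_0}K(1-s)v.
\]
Apply Lemma~\ref{lem:run} with $(1-s)v$ in place of $v$. Part (a) and \eqref{basic} bound all residuals in the block by $2\tau/K$, and (b) follows. Parts (c) and (d) give (P2), because $v_+\ge(1-s)v$.

At time $n$ the clock is $\varphi=n-\ell$, and $n/\varphi\le K/\varphi_0$. Hence the current point satisfies
\[
 V(x,z_+,n)=\frac n\varphi V(x,z_+,\varphi)-n\ell\norm{Gx}^2
 \ge-(1-s)v-n\ell\norm{Gx}^2.
\]
The margin covers the last term:
\[
 2n\ell\norm{Gx}^2\le2(128K)(2sK)\frac{4\tau^2}{K^2}=c\tau^2\le a-2v.
\]
These two estimates prove (P1) and, by \eqref{cert} with clock $n$, assertion (a).

At the final time $n=128K$, \eqref{basic} gives $n\norm{Gx}\le5\tau_+/4$. Since $\ell/n\le s/64$,
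\begin{equation}\label{vnew}
 v_+\le(1-s)v+\frac s{32}\tau_+^2.
\end{equation}
If $\rho_+\le4\sqrt{v_+}$, then $\tau_+^2=16v_+$, and \eqref{vnew} gives $v_+\le v$. In that case
\[
 a_+-2v_+\ge a-2v\ge16cv\ge c\tau_+^2,
\]
which is (P3). Finally, \eqref{vnew} and $\tau^2\le e+16v$ yield
\[
 \Pi_+-\Pi\ge64se+2sv-\frac s{16}\tau^2\ge\frac s{16}\tau^2.
\]

\emph{Restart block.}
Each epoch starts with $V=0$ and $\rho_1=2\gamma$. By Lemma~\ref{lem:run}(b), no residual in the epoch exceeds $\gamma$. So no residual in the block exceeds the initial one. Thus (b) follows from \eqref{basic}, and (a) follows from $n\le2K$ and $9K^2\norm{Gx}^2\le a\le D$.

In an epoch of $j$ steps, $\gamma_\varphi\ge\gamma/2$ for $1\le\varphi\le j$. Hence $\rho_\varphi\ge(\varphi+1)\gamma/2$ for these clocks. By Lemma~\ref{lem:run}(c), the epoch decreases $\norm{x-x^*}^2$ by at least
\[
 \frac1{j+1}\sum_{\varphi=1}^j\frac{\varphi(\varphi+1)\gamma^2}4\ge\frac{j^2\gamma^2}{12}.
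\]
The final point therefore satisfies $\norm{x-x^*}^2\le D-a_+$.

Let $\bar\gamma$ be its residual. Then $\rho_+=2\bar\gamma$, $\tau_+=8K\bar\gamma$ and $e_+=0$, so (P2) holds. Moreover,
\[
 V(x,x,2K)\ge-4K^2\bar\gamma^2=-v_+,\qquad
 a_+-2v_+\ge K^2\bar\gamma^2=\tau_+^2/64.
\]
This proves (P1) and (P3).

Let the epochs have lengths $j_i$ and initial residuals $\gamma^{(i)}$, for $i=0,\ldots,I$. Put $\Delta=\sum_i(j_i\gamma^{(i)})^2/12$. Since $\gamma^{(i)}\ge2^{I-i}\bar\gamma$ and $\sum_ij_i=K$, the Cauchy--Schwarz inequality gives
\[
 K\bar\gamma\le\sum_i2^{i-I}j_i\gamma^{(i)}\le4\sqrt\Delta.
\]
Consequently,
\[
 \Pi_+-\Pi\ge e+128\Delta+2v-8K^2\bar\gamma^2-\frac s{16}\tau^2
 \ge\Bigl(\frac18-\frac s{16}\Bigr)\tau^2.
\]
This completes the proof.\qed
\end{proof}

\begin{theorem}\label{thm:main}
Let $T$ be a nonexpansive map on a real Hilbert space with $\Fix T\ne\varnothing$. The iterates of Algorithm~1 have the following properties.
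\begin{enumerate}
\item[(i)] $r_k\le R/(k+1)$ for every $k\ge0$.
\item[(ii)] $r_k=o(k^{-1})$ and $\sum_k(k+1)r_k^2\le2^{75}R^2$.
\item[(iii)] $x^k$ converges weakly to a fixed point of $T$.
\item[(iv)] Suppose that, for some $\kappa\ge1$ and $\beta\in(0,1]$,
\begin{equation}\label{EB}
 \dist(x,\Fix T)\le\kappa\norm{Gx}^\beta\qquad\text{whenever }\norm{x-x^0}\le2R.
\end{equation}
If $\beta<1$, then $r_k=O(k^{-1/(1-\beta)})$. If $\beta=1$, then
\[
 r_k\le\frac{8R}{k+1}\,2^{-(k+1)/(8\kappa)}\qquad\text{for all }k\ge C\kappa,
\]
where $C$ is an absolute constant.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $x^*$ be the projection of $x^0$ onto $\Fix T$, and take $D=R^2$. Assertion (i) follows from \eqref{cert} for $k=0,1$, and from Lemma~\ref{lem:block}(a) afterwards.

Let $\tau_i$ be the value of $\tau$ at the start of block $i$. Lemma~\ref{lem:block}(c) and \eqref{basic} give
\[
 \sum_i\tau_i^2\le129\cdot2^{49}R^2.
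\]
By Lemma~\ref{lem:block}(b), the iterates of block $i$ satisfy $(k+1)r_k\le512\tau_i$. They contribute at most $2^{18}\tau_i^2$ to the sum in (ii). The first two iterates contribute at most $2R^2$. This proves (ii).

For (iii), fix $y\in\Fix T$. Every new anchor or iterate is a convex combination of current or stored points of its block and their images under $T$. Thus $\max\{\norm{x-y},\norm{z-y}\}$ is nonincreasing from block to block, and every iterate lies within $\norm{x^0-y}$ of $y$. At the start of block $i$ we have $\norm{x-z}=O(\tau_i)$. By Lemma~\ref{lem:block}(b), the iterates move a total distance $O(\tau_i)$ in that block. Since $\tau_i\to0$, the sequence $\norm{x^k-y}$ converges. As $r_k\to0$, the demiclosedness principle and Opial's lemma \cite{BC} give (iii). Taking $y=x^*$ also shows that all iterates lie in the ball in \eqref{EB}.

We turn to (iv). At the start of a search or damping block, \eqref{basic} gives $a<9K^2\norm{Gx}^2\le15\tau^2$. Hence $0<\Pi\le2^{11}\tau^2$, and Lemma~\ref{lem:block}(c) yields
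\begin{equation}\label{growth}
 \Pi_+\ge(1+2^{-60})\Pi.
\end{equation}
Since $\Pi$ is nondecreasing and bounded, all but finitely many blocks are restart blocks.

Consider an epoch with $j$ steps and initial residual $\gamma>0$. By \eqref{cert} at clock $j$, we have $j\gamma/2\le\dist(z,\Fix T)$. Therefore
\begin{equation}\label{epoch}
 j\le2\kappa\gamma^{\beta-1}.
\end{equation}
Let $\beta<1$. For a restart block with final residual $\bar\gamma>0$, summing \eqref{epoch} gives $K\le2\kappa\bar\gamma^{\beta-1}/(1-2^{\beta-1})$. The residuals in a following restart block are at most $\bar\gamma$. This proves the stated rate.

Now let $\beta=1$. By \eqref{cert}, an epoch that has not halved its residual after $j$ steps has $j+1<2\kappa$. Together with \eqref{epoch}, this shows that a restart block reduces the residual by a factor of at least $2^{\lfloor K/(2\kappa)\rfloor}$. If $K\ge2\kappa$, the restart condition therefore holds again at the end of the block, and then forever.

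Consider the first block with $K\ge2\kappa$. It has $K\le256\kappa$. Suppose that it is not a restart block, and denote its value of $\tau$ by $\hat\tau>0$. Let $\hat x$ be the projection of its starting point $x$ onto $\Fix T$. By \eqref{EB} and \eqref{basic},
\[
 \norm{x-\hat x}\le\kappa\norm{Gx}\le\hat\tau,\qquad
 \norm{z-\hat x}\le\rho+\norm{Tx-\hat x}\le2\hat\tau.
\]
Since $a\le15\hat\tau^2$, property (P2) holds for the new pair $(\hat x,19\hat\tau^2)$. By Lemma~\ref{lem:block} it holds for this pair from then on. Thus, by \eqref{basic}, $\Pi$ starts at a value of at least $2^{-41}\hat\tau^2$ and never exceeds $2^{12}\hat\tau^2$. By \eqref{growth}, the number of blocks before the next restart block is bounded by an absolute constant. So only restart blocks occur from some time $K_*\le C_1\kappa$ on, with $C_1$ absolute.

Finally, let $n=k+1>2K_*$ belong to the block $(K,2K]$. The preceding block is a restart block, and its starting time and length are both $K/2\ge n/4$. Applying (i) at its start gives
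\[
 r_k\le\frac{4R}n\,2^{-\lfloor n/(8\kappa)\rfloor}\le\frac{8R}n\,2^{-n/(8\kappa)}.
\]
This proves (iv) with $C=2C_1$.\qed
\end{proof}

\begin{remark}
A $q$-contraction satisfies \eqref{EB} with $\beta=1$ and $\kappa=2/(1-q)$. For each $k$ and each deterministic method, there is such a map in high dimension with $2r_k\ge(1+q)R/\sum_{j=0}^kq^{-j}$ \cite{ParkRyu}. For $\kappa\ge4$, the exponent $k/\kappa$ in Theorem~\ref{thm:main}(iv) therefore has the optimal order. The constants $2^{75}$ and $C$ have not been optimized, and the value of $C$ given by the proof is far too large to be of numerical use.
\end{remark}

\subsection{Application to capped-$\ell_1$ penalized optimization}

The RA-pADMM algorithm of \cite{TaoWuBian} addresses
\begin{equation}\label{capped}
 \min_{x\in X}\ f(Ax)+\lambda\sum_{i=1}^n\min\{|x_i|/\nu,1\},
\end{equation}
where $X$ is a box. We keep the assumptions of that paper:
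\begin{itemize}
\item $f$ is convex and $L_f$-Lipschitz;
\item $\nu>0$ is smaller than $\lambda/(L_f\norm A)$ and than the modulus of every nonzero endpoint of the box;
\item each convex branch problem has a minimizer.
\end{itemize}
For a branch $d$, let $T_d$ be the relaxed pADMM map. With the parameters of RA-pADMM, it is nonexpansive in a weighted Euclidean norm \cite[Lemma~2.3]{TaoWuBian}. In Phase~II of RA-pADMM, replace the update \eqref{fkm} by Algorithm~1 for $T_d$ in that norm. Reinitialize Algorithm~1 after each accepted change of branch.

\begin{corollary}
Under these assumptions, the modified RA-pADMM changes branch finitely many times, and its primal iterates converge to a lifted stationary point of \eqref{capped}. On the final branch, \eqref{halpern} holds at every iteration, with $k$ and $R$ measured from the last initialization. The KKT residual and the objective gap at the proximal outputs are $o(k^{-1})$. Both converge R-linearly if $f$ is piecewise linear, as for the $\ell_1$ and hinge losses.
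\end{corollary}

\begin{proof}
Lemmas~3.1 and~3.2 of \cite{TaoWuBian} show that Phase~I terminates and that there is a final branch $d$. Their proofs do not involve the update \eqref{fkm}.

The proof of eventual branch consistency \cite[Lemma~3.3]{TaoWuBian} uses two facts about the iterates on that branch. The first is convergence to a fixed point, which is Theorem~\ref{thm:main}(iii) in finite dimension. The second is that the primal coordinates with $d_i=1$ stay zero. As shown there, these coordinates vanish initially and $T_d$ preserves their vanishing. Algorithm~1 forms only convex combinations and images under $T_d$, so the second fact also holds.

The proof of \cite[Theorem~3.1]{TaoWuBian} now shows that the limit is lifted stationary, and eventually bounds both errors by a constant times $r_k$. Theorem~\ref{thm:main}(i),(ii) gives the first rate claims.

If $f$ is piecewise linear, then $I-T_d$ is piecewise affine. Its inverse is a polyhedral multifunction, and so is locally upper Lipschitz at zero \cite{Robinson}. This gives \eqref{EB} with $\beta=1$ when $\norm{Gx}$ is small. After increasing $\kappa$, it holds on the whole ball. Theorem~\ref{thm:main}(iv) completes the proof.\qed
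\end{proof}

\section{Conclusion}\label{sec:concl}

For deterministic methods in infinite dimension, the recursion \eqref{recursion} describes every attainable bound on a weighted sum of squared residuals, and the sequences $h_k(b)$ describe every unavoidable residual sequence. The Halpern iteration and the fast KM iteration with $\alpha=3$ are exactly optimal for two different choices of weights. With fixed coefficients, the Halpern bound and the $o(k^{-1})$ rate are incompatible. An adaptive method attains both, and also adapts to unknown error bounds. We do not know whether one method can satisfy \eqref{halpern} together with the sharp bound $\sum_k(k+1)r_k^2\le2R^2$.

\begin{thebibliography}{99}
\bibitem{Alcala} Alcala, J.K., Chow, Y.T., Sunkula, M.: Moving anchor extragradient methods for smooth structured minimax problems. Preprint (2023)
\bibitem{BC} Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer (2017)
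\bibitem{BotNguyen} Bo\c{t}, R.I., Nguyen, D.-K.: Fast Krasnosel'ski\u{\i}--Mann algorithm with a convergence rate of the fixed point iteration of $o(1/k)$. SIAM J. Numer. Anal. 61 (2023)
\bibitem{ChenSun} Chen, K., Sun, D., Yuan, Y., Zhang, G., Zhao, X.: ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound. arXiv:2608.16610 (2026)
\bibitem{Greenbaum} Greenbaum, A., Strako\v{s}, Z.: Matrices that generate the same Krylov residual spaces. In: Recent Advances in Iterative Methods. Springer (1994)
\bibitem{Grimmer} Grimmer, B., Shu, K., Wang, A.L.: Beyond minimax optimality: a subgame perfect gradient method. Preprint (2024)
\bibitem{Halpern} Halpern, B.: Fixed points of nonexpanding maps. Bull. Amer. Math. Soc. 73, 957--961 (1967)
\bibitem{He} He, S., Xu, H.-K., Dong, Q.-L., Mei, N.: Convergence analysis of the Halpern iteration with adaptive anchoring parameters. Math. Comp. 93 (2024)
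\bibitem{Kim} Kim, D.: Accelerated proximal point method for maximally monotone operators. Math. Program. 190, 57--87 (2021)
\bibitem{Lieder} Lieder, F.: On the convergence rate of the Halpern-iteration. Optim. Lett. 15, 405--418 (2021)
\bibitem{LuYang} Lu, H., Yang, J.: Restarted Halpern PDHG for linear programming. Preprint (2024)
\bibitem{Nemirovsky} Nemirovsky, A.S.: Information-based complexity of linear operator equations. J. Complexity 8, 153--175 (1992)
\bibitem{ParkRyu} Park, J., Ryu, E.K.: Exact optimal accelerated complexity for fixed-point iterations. In: International Conference on Machine Learning (2022)
\bibitem{Robinson} Robinson, S.M.: Some continuity properties of polyhedral multifunctions. Math. Program. Stud. 14, 206--214 (1981)
\bibitem{Suh} Suh, J.J., Park, J., Ryu, E.K.: Continuous-time analysis of anchor acceleration. In: Advances in Neural Information Processing Systems (2023)
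\bibitem{Sun} Sun, D., Yuan, Y., Zhang, G., Zhao, X.: Accelerating preconditioned ADMM via degenerate proximal point mappings. SIAM J. Optim. 35 (2025)
\bibitem{TaoWuBian} Tao, H., Wu, F., Bian, W.: Restarted fixed-point acceleration of proximal ADMM for capped-$\ell_1$ penalized optimization. arXiv:2610.21444 (2026)
\bibitem{TranDinh} Tran-Dinh, Q., Anh, P.N., Tien, H.M.: Provable parameter-free fixed-point algorithms with linear convergence rates. arXiv:2608.09022 (2026)
\bibitem{YoonGrimmer} Yoon, T., Grimmer, B.: A theory of composition and duality of extremal optimal fixed-point algorithms. arXiv:2605.02231 (2026)
\bibitem{YoonRyuGrimmer} Yoon, T., Ryu, E.K., Grimmer, B.: H-invariance theory: a complete characterization of minimax optimal fixed-point algorithms. Preprint (2025)
\bibitem{YuanZhang} Yuan, Y.-X., Zhang, Y.: Symplectic discretization approach for developing new proximal point algorithms. Preprint (2023)
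\bibitem{SAHM} Zhang, S., Zhou, X., Zhang, J.: SAHM: second-order accelerated Halpern-type method with $o(1/k)$ fixed-point residual rate. arXiv:2611.37074 (2026)
\end{thebibliography}

\end{document}
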